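# Test then Forget: Sharp Limits of Graphical Testing for Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Learn then Test calibrates a predictor by testing a grid of $N$ hypotheses, and its general tool for doing so is a graph that recycles the error budget $\delta$. We determine how far such graphs are from optimal when the hypotheses are ordered and the graph is fixed before testing. Our criterion is the level guaranteed to a hypothesis after $k$ of its predecessors fail. Any graph that guarantees level $c\delta$ with no failures can be driven down to $4\delta/N$, essentially Bonferroni, by $O(c^{-1}\log N)$ failures. Against an oracle that knows $k$, the best unrestricted procedure loses a factor of order $\log N$, while the best graph loses $\Theta(\sqrt{N/\log N})$. With a fixed number $M$ of memory states per hypothesis, the optimal loss is $\Theta((N/\log^M N)^{1/(M+1)})$. We also characterize exactly which guarantees graphs can sustain on arbitrarily fine grids. For losses that are monotone outside $O(\log N)$ grid points, a graph whose sample size on monotone losses does not grow with $N$ can need order $\log N$ calibration points where order $\log\log N$ suffice.

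## 1 Introduction

Calibrating a predictive model often means moving along a grid of parameter values, from cautious to aggressive, and certifying those whose risk is below a target. The Learn then Test (LTT) framework of Angelopoulos, Bates, Candès, Jordan and Lei [1] treats this as a multiple testing problem, which frees it from any monotonicity assumption. Its power then depends on the testing procedure. Bonferroni tests every point at level $\delta/N$. Fixed sequence testing uses the full level $\delta$, but a single failure ends it.

LTT's general recipe is *sequential graphical testing* (SGT) [2], which contains both procedures. Its authors note that SGT was designed for clinical trials with a handful of hypotheses, and they leave open when optimal procedures are SGTs [1, Section 5].

We answer this question for an ordered grid, with optimality measured by the level guaranteed after failures. SGT can be improved by a polynomial factor in $N$, and we find the exact order of that factor. The obstruction is that a graph **forgets**: budget arriving at a node is forwarded in the same way regardless of where it came from. A graph that is powerful in the absence of failures must send much of its budget through every node, and so a few failures can intercept nearly all of it.

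As an example, suppose a user wants every grid point to be tested at level at least $\delta/2$ when its predecessors have been rejected. A known procedure that counts failures does this, and it still offers $\delta/((k+1)(k+2))$ after $k$ failures. For every graph meeting the same requirement, $8(1+\log N)$ failures suffice to leave some point with at most $4\delta/N$.

### 1.1 Formalizing the question

Let $\lambda_1,\dots,\lambda_N$ be an ordered grid with risks $R(\lambda_j)$, and let $p_j$ be a valid p-value for $\mathcal H_j:R(\lambda_j)>\alpha$. Fix $\delta\in(0,1)$. An algorithm $\mathcal A$ maps the p-values to a rejection set in $[N]=\{1,\dots,N\}$. As in [1], it *controls the family-wise error rate* (FWER) if it rejects a true null with probability at most $\delta$, under any dependence between the p-values. We write $H_m=\sum_{i\le m}1/i\le 1+\log m$.

**Definition 1 (Tolerance profile).** An algorithm *tolerates $k$ failures at level $c\in[0,1]$* if, for every $j$, it rejects $\mathcal H_j$ whenever
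$$p_j\le c\delta\qquad\text{and}\qquad \#\{i<j:p_i>c\delta\}\le k .$$
Let $c_k=c_k(\mathcal A)$ be the supremum of such $c$, with $\sup\emptyset=0$.

Tolerance at one level implies tolerance at all smaller levels, and $c_k$ is nonincreasing in $k$. Bonferroni has $c_k=1/N$ for all $k$. Fixed sequence testing has $c_0=1$ and, if $N\ge2$, $c_1=0$. Section 3 shows that the profile of a graph determines its calibration sample size for nearly monotone losses.

An oracle that knows $k$ can achieve $c_k=1/(k+1)$ and no more. We therefore define the *overhead* of an algorithm as
$$\Gamma(\mathcal A)=\max_{0\le k<N}\frac{1}{(k+1)\,c_k(\mathcal A)} .$$

### 1.2 Related work

Graphical procedures are due to Bretz et al. [2] and Burman et al. [3], and belong to the class of sequentially rejective Bonferroni tests [4, 5]. Recent work extends them to e-values [6] and optimizes them for clinical trials [7]. Ordered tests that continue past failures were developed by Hommel and Kropf [8] and by Qiu, Guo and Lynch [9]. Our benchmark is one of their procedures. In risk control, testing orders have been learned from held-out data [1, 10], and non-monotone losses have been studied under guarantees in expectation [11, 12].

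The closest work is that of Maurer and Bretz [13]. They observed that ordinary graphs have no memory, so that some testing strategies cannot be represented by one graph. They introduced *entangled graphs*, which run several graphs in parallel and add their levels. Failure of exact representation leaves open whether a graph can come within a constant factor, which would be enough for calibration. Our contribution is to rule this out with lower bounds over all graphs, and to match those bounds for every fixed amount of memory.

Three ingredients have precedents. We claim no novelty for reading graph weights as hitting probabilities; the same formula defines the Markov chain choice model [14]. The random reaches used for Proposition 3 resemble Mandelbrot's random cutouts [15]. Theorem 3 follows the familiar route from Ramsey's theorem to a de Finetti-type mixture.

## 2 Limits of Graphical Testing

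We first record what an unrestricted algorithm can do, and then turn to graphs. Appendix A contains the proofs.

### 2.1 The benchmark: counting failures

Given $a_0\ge a_1\ge\dots\ge0$, the *counting procedure* [8, 9] tests the hypotheses in order. It uses level $\delta a_r$, where $r$ is the number of non-rejections so far.

**Proposition 1 (Unrestricted profiles).** An FWER-controlling algorithm with $c_k\ge a_k$ for all $k<N$ exists if and only if $\sum_{k<N}a_k\le1$. In that case the counting procedure is one. In particular, the largest possible $c_k$ is $1/(k+1)$ for $k<N$, and the smallest possible overhead is $H_N$.

### 2.2 Graphs and memory

**Definition 2 (Graph with memory $M$).** Consider a finite Markov chain that may be killed at any step, including before it starts. Each state $v$ has a label $h(v)\in\{0,1,\dots,N\}$, and each positive label belongs to at most $M$ states. For $j\in S\subseteq[N]$, let
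$$w_j(S)=\mathbb P(\text{the first label in }S\text{ that the chain visits is }j).$$
The associated algorithm starts with $S=[N]$. While some $j\in S$ has $p_j\le\delta w_j(S)$, it rejects $\mathcal H_j$ and removes $j$ from $S$.

States labelled $0$ are relays, and their number is unrestricted. They can represent already rejected nodes of a larger graph. An entanglement of $M$ graphs has memory $M$, since the chain can choose one graph at the start and stay in it. Definition 2 also lets the memory change along the way.

For $B\subseteq[j-1]$, write $S(j,B)=B\cup\{j,\dots,N\}$.

**Proposition 2 (Profiles of graphs).** Every SGT [1, Algorithm 2] is a graph with memory $1$. Every graph with memory $M$ controls the FWER and has
$$c_k=\min\{w_j(S(j,B)):\ j\in[N],\ B\subseteq[j-1],\ |B|\le k\}.\tag{1}$$

Our constructions use the *geometric graph* with parameter $\theta\in[0,1]$. It has initial budgets $\delta\theta(1-\theta)^{j-1}$ and edge weights $g_{i,j}=\theta(1-\theta)^{j-i-1}$ for $j>i$. Unspent budget may be assigned anywhere without lowering a level. The chain visits each node independently with probability $\theta$, so
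$$w_j(S(j,B))=\theta(1-\theta)^{|B|}.\tag{2}$$

### 2.3 A few failures reduce a graph to Bonferroni

Our first result shows that a few failures can cut the budget of an entire stretch of the grid.

**Theorem 1 (Collapse of a single graph).** Consider a graph with memory $1$ and $c_0>0$, and partition $[N]$ into $m$ nonempty intervals. There are an interval $I$ of the partition and a set $B$ of indices preceding it such that
$$|B|\le\frac{4H_m}{c_0}\qquad\text{and}\qquad\sum_{j\in I}w_j\big(S(\min I,B)\big)\le\frac4m .$$
Consequently, $c_k\le4/N$ for $k\ge4H_N/c_0$, and for every $k$,
$$c_k\le\max\left\{\frac4N,\ 22\,e^{-c_0k/4}\right\}.\tag{3}$$

To interpret this, let the p-values equal $1$ on $B$ and after $I$. If those in $I$ exceed $4\delta/m$, nothing in $I$ is certified. The number of failures needed depends on $m$ and $c_0$, but not on how fine the grid is.

Closed tests that use the same weights with weighted Simes tests fare no better, because they cannot reject the intersection hypothesis indexed by $S(\min I,B)$. The same is true of weighted averages of e-values [6], when the e-values are $0$ on $B$ and after $I$, and below $m/(4\delta)$ on $I$.

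Splitting the initial budget equally between the geometric and uniform allocations gives an SGT with
$$c_k\ge\tfrac12\theta(1-\theta)^k+\tfrac1{2N}.$$
Thus both the decay rate and the floor in (3) are correct up to constant factors.

The set $B$ in Theorem 1 is tailored to the graph. A random pattern of failures, with the same law for every graph, does similar damage.

**Proposition 3 (Random failures).** Fix $\kappa>0$. Draw $J$ uniformly from $[N]$, and put each $i<J$ in $B$ independently with probability $\min\{1,\kappa/(J-i)\}$. Then $\mathbb E|B|\le\kappa H_N$. For every graph with memory $1$ and $c_0>0$, and every $x>0$,
$$\mathbb P\left(w_J(S(J,B))>\frac xN\right)\le\frac{2}{c_0\kappa}+\frac2x .$$

### 2.4 The value of memory

Let $\Gamma_M(N)$ be the infimum of the overhead over graphs with memory $M$. Our main result determines it up to factors depending only on $M$.

**Theorem 2 (Optimal overhead).** For all $M,N\ge1$, with $G=(N/H_N^M)^{1/(M+1)}$,
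$$\frac{\max\{G,H_N\}}{10M^2}\ \le\ \Gamma_M(N)\ \le\ 16M^2\max\{G,H_N\}.$$
The upper bound is achieved by an entanglement of $M$ ordinary graphs.

| Class of procedures | Optimal overhead |
|---|---|
| One graph (SGT) | $\Theta(\sqrt{N/\log N})$ |
| Memory $M$, fixed | $\Theta\big((N/\log^M N)^{1/(M+1)}\big)$ |
| All FWER-controlling algorithms | $H_N\sim\log N$ |

Since $G\le N^{1/(M+1)}\le GH_N$ and $\Gamma_M$ is nonincreasing in $M$, polylogarithmic overhead is attainable if and only if $M=\Omega(\log N/\log\log N)$.

### 2.5 The fine-grid limit

For guarantees that must hold however fine the grid is, there is an exact answer.

**Theorem 3 (Geometric graphs are complete).** For a nonnegative sequence $(a_k)_{k\ge0}$ and a fixed $M$, the following are equivalent.

1. For infinitely many $N$, some graph with memory $M$ has $c_k\ge a_k$ for all $k<N$.
2. There is a probability measure $\pi$ on $[0,1]$, with at most $M$ support points in $(0,1]$, such that $a_k\le\int\theta(1-\theta)^k\,d\pi(\theta)$ for all $k$.

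When they hold, such a graph exists for every $N$. If the memory may grow arbitrarily with $N$, the same statements hold with no restriction on the support of $\pi$.

In particular, every profile that single graphs can sustain on arbitrarily fine grids is already achieved by one geometric graph.

**Corollary 1 (The factor $e$).** For fixed $k$, the supremum of $c_k$ over graphs tends to $k^k/(k+1)^{k+1}$ as $N\to\infty$, whether the memory is $1$ or unrestricted. With unrestricted memory, $(a_k/e)$ is attainable for every nonincreasing nonnegative $(a_k)$ with sum at most $1$. No constant smaller than $e$ has this property.

For example, after one failure on a fine grid a graph can guarantee only about $\delta/4$, whereas counting can guarantee $\delta/2$.

## 3 Example: Risk Control with a Nearly Monotone Loss

We now convert levels into calibration data. Let $L_j\in[0,1]$ be the loss of $\lambda_j$ on a random example, so that $R(\lambda_j)=\mathbb EL_j$. Fix $0<\epsilon<\alpha<1$. Call $j$ a *$k$-target* if $R(\lambda_j)\le\alpha-\epsilon$ and, for all but at most $k$ indices $i<j$, $L_i\le L_j$ almost surely.

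We compute the Hoeffding–Bentkus p-values of [1, Proposition 1] from $n$ i.i.d. examples. Besides validity, we use that they are a common nondecreasing function of the empirical risk $\widehat R_j$, equal $1$ when $\widehat R_j=1$, and satisfy $p_j\le\exp\{-2n(\alpha-\widehat R_j)_+^2\}$.

Let $n_k(\mathcal A)$ be the least $n$ at which, under every distribution, each $k$-target is certified with probability at least $1/2$.

**Proposition 4 (The profile determines the sample size).** For any graph with $c_k>0$,
$$\frac{\alpha(1-\alpha)}{2\epsilon^2}\log\frac1{4\delta c_k}\ \le\ n_k\ \le\ 1+\frac1{\epsilon^2}\log\frac2{\delta c_k}.$$
The upper bound holds for every algorithm. The lower bound holds already for binary losses that are nondecreasing along the grid outside $k$ points.

**Corollary 2 (An exponential gap in the dependence on $N$).** Fix $\alpha$, $\delta$ and $C>0$. There is $k=O(\log N)$, with a constant depending only on these three numbers, such that every SGT with $n_0\le C/\epsilon^2$ has
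$$n_k\ge\frac{\alpha(1-\alpha)}{2\epsilon^2}\log\frac N{16\delta}.$$
The counting procedure with $a_r=1/((r+1)(r+2))$ has $n_0=O(\epsilon^{-2})$ and $n_k=O(\epsilon^{-2}\log\log N)$.

A graph that is as efficient as fixed sequence testing on monotone losses, up to a constant, therefore needs a Bonferroni-order sample once monotonicity can fail at logarithmically many points.

## 4 Discussion

On a long ordered grid, the best guaranteed levels come from counting failures, and no graph with bounded memory stays within a polylogarithmic factor of them for all $k$. Counting can be used in LTT as it stands, since that framework accepts any FWER-controlling algorithm. When a graph is preferred, geometric graphs with a uniform share of the initial budget have optimal overhead up to constants.

Our lower bounds concern worst-case failure locations, or the particular random model of Proposition 3. A graph can do better when the failures are predictable. In particular, the sample-size bounds do not cover a graph learned from another split of the data, as proposed in [1], and they give a reason to learn it. They also leave out tests that exploit a known joint law of the p-values. The constants are not optimized, and the bounds say little about trials with a few endpoints.

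It remains open to find the optimal overhead on partially ordered grids, such as the two-dimensional grid for which the Hamming graph of [1] was designed.

## A Proofs

### A.1 Tolerance profiles

**Proof of Proposition 1.** Suppose $\sum_{k<N} a_k\le1$. If the first null rejected by the counting procedure is the $(r+1)$-th null in the order, then at least $r$ non-rejections precede it, so its p-value is at most $\delta a_r$. A union bound over $r$ gives FWER control. If at most $k$ of $p_1,\dots,p_{j-1}$ exceed $\delta a_k$, induction on $i$ shows that every $i\le j$ with $p_i\le\delta a_k$ is rejected. Hence $c_k\ge a_k$.

Conversely, $\mathcal H_j$ has only $j-1$ predecessors, so any algorithm rejects it when $p_j<\delta c_{j-1}$. Let all hypotheses be null, let $U$ be uniform on $[0,1)$, and put
$$p_j=\Big(U-\delta\sum_{k<j-1}c_k\Big)\bmod 1 .$$
Each $p_j$ is uniform, and the events $\{p_j<\delta c_{j-1}\}$ are consecutive arcs of the circle. The FWER is thus at least $\min\{1,\delta\sum_{k<N}c_k\}$. Since $\delta<1$, FWER control forces $\sum_{k<N}c_k\le1$.

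Monotonicity now gives $c_k\le1/(k+1)$, which is attained by $a_0=\dots=a_k=1/(k+1)$ with all later terms zero. Also $1\ge\sum_{k<N} c_k\ge H_N/\Gamma$, with equality for $a_k=1/((k+1)H_N)$. ∎

**Proof of Proposition 2.** Given an SGT, take the chain on $[N]$ with initial probabilities $\delta_j/\delta$ and transition probabilities $g_{i,j}$. We claim that when $S$ is the unrejected set, the current level of $j$ is $\delta w_j(S)$, and the current weight $g_{k,j}$ is the probability that the chain started at $k$ first enters $S\setminus\{k\}$ at $j$.

This holds initially because $g_{k,k}=0$. When $i$ is removed, the strong Markov property shows that the new probabilistic quantities satisfy
$$\delta_j'=\delta_j+\delta_ig_{i,j},\qquad g'_{k,j}=g_{k,j}+g_{k,i}\,(g_{i,j}+g_{i,k}\,g'_{k,j}).$$
These are the SGT updates. If $g_{k,i}g_{i,k}=1$, the chain never reaches $j$ and $g'_{k,j}=0$, which is the usual convention.

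For any memory, $\sum_{j\in S}w_j(S)\le1$, and $w_j(S)$ can only decrease as $S$ grows. At the first false rejection, $S$ contains the set $J_0$ of nulls, so some $j\in J_0$ has $p_j\le\delta w_j(J_0)$. This has probability at most $\delta$.

Let $c$ be the minimum in (1), attained at $(j,B)$. If the p-values on $S(j,B)\setminus\{j\}$ equal $1$, those hypotheses are never rejected, and rejecting $\mathcal H_j$ requires $p_j\le c\delta$. Setting the p-values outside $S(j,B)$ to zero shows that $c_k\le c$.

For the reverse inequality, suppose an index $j$ meets the condition of Definition 1 at level $c$ but remains in the final set $S$. Let $i\le j$ be the least element of $S$ with $p_i\le c\delta$. Then $B'=S\cap[i-1]$ has at most $k$ elements and $S\subseteq S(i,B')$. Hence $w_i(S)\ge c$, and the algorithm could not have stopped. ∎

### A.2 A covering lemma

Call a visit of the chain a *record* if its label is positive and exceeds all earlier labels. The record following $v$ is the first subsequent state with label above $h(v)$. By the strong Markov property, the records form a Markov chain $Z$ with strictly increasing labels. Write $\mathbb P_v$ for its law when started at $v$, and put $u_v=\mathbb P(v\in Z)$.

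The first visit to a label at least $j$ is a record. Therefore, for any interval $I$ starting at $j$ and any $B\subseteq[j-1]$,
$$w_j(S(j,\emptyset))=\sum_{h(v)=j}u_v,\qquad \sum_{i\in I}w_i(S(j,B))\le\mathbb P(Z\text{ has a label in }I\text{ and none in }B).\tag{4}$$

Fix a partition of $[N]$ into consecutive intervals $I_1,\dots,I_m$ and a set $W$ of states with positive labels. Let $t(v)$ be the index of the interval containing $h(v)$. Give each $v\in W$ an integer *reach* $\ell_v\ge0$, and say that $v$ *covers* $s$ if $t(v)<s\le t(v)+\ell_v$. The failures we will use against $I_s$ are
$$B_s=\{h(v):v\in W\text{ covers }s\}.$$

For $v\in Z\cap W$, let $D_v$ be the largest value of $t(y)-t(v)$ over those $y\in Z\cap W$, at or after $v$, for which no state of $Z\cap W$ strictly after $v$ covers $t(y)$. The choice $y=v$ is allowed, so $0\le D_v<m$. Informally, $D_v$ is the reach that $v$ would need to cover everything its successors miss. It depends only on the path from $v$ onward and on the reaches of states with larger labels.

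**Lemma A.1 (Covering).** For any choice of reaches, let $W_0=\{v\in W:\mathbb P_v(D_v>\ell_v)\le1/2\}$. Then
$$\sum_{v\in W}u_v\,\mathbb E_v\big[D_v\mathbf 1\{D_v\le\ell_v\}\big]\le m,\tag{5}$$
$$\sum_{s=1}^m\mathbb P\big(Z\cap W_0\text{ has a label in }I_s,\text{ and }Z\text{ has none in }B_s\big)\le2.\tag{6}$$

*Proof.* Fix a path. Suppose that $v$ precedes $z$ in $Z\cap W$ and that $D_z\le\ell_z$. Consider any $y\in Z\cap W$ with $t(y)>t(z)$. Either a state after $z$ covers $t(y)$, or $t(y)\le t(z)+D_z$ and $z$ itself covers it. In both cases $y$ does not count toward $D_v$. Hence $t(v)+D_v\le t(z)$.

It follows that the integer intervals $(t(v),t(v)+D_v]$, over those $v\in Z\cap W$ with $D_v\le\ell_v$, are disjoint subsets of $[m]$. Their lengths sum to at most $m$. Taking expectations and applying the Markov property at $v$ proves (5).

Call $s$ *open* if $Z\cap W_0$ has a label in $I_s$ and no state of $Z\cap W$ covers $s$. The left side of (6) is at most the expected number of open indices. Let $Y_r$ be the first state of $Z\cap W_0$ in the $r$-th open interval, if it exists. The event $\{Y_r=v\}$ is determined by the path up to $v$.

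If a later index $s$ is also open, then neither $v$ nor its successors cover $s$, so
$$\ell_v<s-t(v)\le D_v.$$
Since $v\in W_0$, this has conditional probability at most $1/2$. There are therefore at least $r$ open indices with probability at most $2^{1-r}$. Summing over $r$ proves (6). ∎

We next choose the reaches so that $W_0=W$ and their sum is small.

**Lemma A.2 (Blocking).** Let $\tau>0$ and $W=\{v:u_v\ge\tau\}$. There are sets $B_s\subseteq I_1\cup\dots\cup I_{s-1}$ such that
$$\sum_{s=1}^m|B_s|\le\frac{2mH_m}{\tau}\qquad\text{and}\qquad\sum_{s=1}^mf_s\le2,$$
where $f_s=\mathbb P(Z\cap W\text{ has a label in }I_s,\text{ and }Z\text{ has none in }B_s)$.

*Proof.* Choose reaches in decreasing order of label. When we come to $v$, the law of $D_v$ under $\mathbb P_v$ is already determined. Put $\phi_v(\ell)=\mathbb E_v[D_v\mathbf 1\{D_v\le\ell\}]$, and let $d$ be the least nonnegative integer with $\mathbb P_v(D_v>d)\le1/2$.

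If $d=0$, take $\ell_v=0$. Otherwise let $\ell_v$ maximize $\phi_v(\ell)/\ell$ over $d\le\ell\le m$, and call the maximum $\rho$. Summation by parts gives
$$\frac12<\mathbb P_v(D_v\ge d)=\sum_{\ell=d}^m\frac{\phi_v(\ell)-\phi_v(\ell-1)}{\ell}\le\frac{\phi_v(m)}m+\sum_{\ell=d}^{m-1}\frac{\phi_v(\ell)}{\ell(\ell+1)}\le\rho H_m .$$
In both cases $\ell_v\ge d$ and $\ell_v\le2H_m\phi_v(\ell_v)$.

The first inequality gives $W_0=W$, so (6) yields $\sum_s f_s\le2$. The second, together with (5), gives
$$\sum_s|B_s|\le\sum_{v\in W}\ell_v\le\frac{2H_m}{\tau}\sum_{v\in W}u_v\phi_v(\ell_v)\le\frac{2mH_m}{\tau}.\qquad∎$$

### A.3 Finite grids

**Proof of Theorem 1.** By (1) and (4), each $j\in[N]$ labels a unique state, and this state has $u_v\ge c_0$. Apply Lemma A.2 with $\tau=c_0$, so that $W$ contains all states with positive labels. The average over $s$ of
$$\frac{c_0|B_s|}{2H_m}+\frac{mf_s}{2}$$
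is at most $2$. Hence some $s$ has $|B_s|\le4H_m/c_0$ and $f_s\le4/m$. The first claim follows from (4).

By (1), $c_k\le4/m$ whenever $m\le N$ and $k\ge4H_m/c_0$. This includes the case $m=N$. To prove (3), put $x=e^{c_0k/4-1}$. If $x<1$, the bound is trivial. Otherwise take $m=\min\{N,\lfloor x\rfloor\}$, which satisfies $H_m\le c_0k/4$. Then $c_k\le\max\{4/N,8/x\}$, and $8e<22$. ∎

**Proof of Proposition 3.** Summing the inclusion probabilities gives $\mathbb E|B|\le\kappa H_N$. Use singleton intervals, and let $W$ be the set of all states with positive labels, identified with $[N]$. Draw independent reaches with $\mathbb P(\ell_v\ge d)=\min\{1,\kappa/d\}$ for integers $d\ge1$. Then $(J,B_J)$ has the stated law.

For every integer $d\ge0$,
$$\kappa\,\mathbb P(\ell_v<d)\le d\,\mathbb P(\ell_v\ge d),$$
because the left side vanishes for $d\le\kappa$ and the right side equals $\kappa$ otherwise. Since $\ell_v$ is independent of $D_v$ and $u_v\ge c_0$, averaging (5) over the reaches gives
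$$c_0\kappa\sum_v\mathbb E\big[\mathbb P_v(D_v>\ell_v)\big]\le N.$$
By Markov's inequality, $\mathbb P(J\notin W_0)\le2/(c_0\kappa)$. For every realization of the reaches, (4) and (6) give $\sum_{j\in W_0}w_j(S(j,B_j))\le2$. At most $2N/x$ of these terms exceed $x/N$, which completes the proof. ∎

**Proof of Theorem 2.** Write $H=H_N$.

*Lower bound.* Take a graph with memory $M$ and finite overhead $\Gamma$. Proposition 1 gives $\Gamma\ge H$. Define
$$Q=10M^2H\Gamma,\qquad\tau_r=\frac1{M\Gamma Q^{r-1}}\le 1\quad(1\le r\le M+1).$$
We show that $\tau_{M+1}\ge4/N$ would force some hypothesis to have $M+1$ states.

For each $r\le M$, apply Lemma A.2 with singleton intervals and threshold $\tau_r$, obtaining $B_j^r$ and $f_j^r$. The average over $j$ of
$$\sum_{r=1}^M\left(\frac{\tau_r|B^r_j|}{2H}+\frac{Nf^r_j}{2}\right)$$
is at most $2M$. We may therefore fix one $j$ such that, for all $r\le M$,
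$$|B_j^r|+1\le\frac{5MH}{\tau_r}\qquad\text{and}\qquad f_j^r\le\frac{4M}N .$$

Since $c_0\ge1/\Gamma$, (4) shows that some state labelled $j$ has $u_v\ge\tau_1$. For each $r\le M$, the definition of $\Gamma$, together with (1) and (4), gives
$$2M\tau_{r+1}=\frac{\tau_r}{5MH\Gamma}\le w_j(S(j,B_j^r))\le f_j^r+\sum_{h(v)=j,\ u_v<\tau_r}u_v .$$
If $\tau_{M+1}\ge4/N$, then $f_j^r\le M\tau_{r+1}$. The last sum is then at least $M\tau_{r+1}$, so some state labelled $j$ has $u_v\in[\tau_{r+1},\tau_r)$. These $M$ ranges and $[\tau_1,1]$ are disjoint, which contradicts the bound on memory.

Hence $\tau_{M+1}<4/N$, that is,
$$N<4M\Gamma Q^M\le(10M^2\Gamma)^{M+1}H^M .$$
This gives $\Gamma\ge G/(10M^2)$.

*Upper bound.* Put
$$\beta=2(M+1)\max\{G,H\}\ge4,\qquad b=\beta\log\beta,\qquad\theta_r=\frac1{\beta b^{r-1}}\quad(1\le r\le M).$$
With probability $1/2$, run the geometric graph with parameter $\theta_r$ for a uniformly chosen $r$. Otherwise start at a uniformly chosen node of the first of these graphs. This is an entanglement of $M$ graphs, and by (1) and (2),
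$$c_k\ge\frac1{2N}+\frac1{2M}\sum_{r=1}^M\theta_r(1-\theta_r)^k .$$

Suppose that $b^{r-1}\le k+1\le b^r$ for some $r\le M$. Then $y=(k+1)\theta_r$ lies in $[1/\beta,\log\beta]$. The function $ye^{-y}$ is unimodal, so checking the endpoints gives $ye^{-y}\ge e^{-1/4}/\beta$. Also $\log(1-\theta_r)\ge-\theta_r-\theta_r^2$ and $y\theta_r\le(\log\beta)/\beta\le1/e$. Therefore
$$(k+1)\theta_r(1-\theta_r)^k\ge ye^{-y}e^{-1/e}\ge\frac1{2\beta},$$
and so $(k+1)c_k\ge1/(4M\beta)$.

It remains to treat $k+1>b^M$. We have $\max\{G,H\}^2\ge GH\ge N^{1/(M+1)}$, so
$$\log\beta\ge\frac{1+\log N}{2(M+1)}\ge\frac{H}{2(M+1)}.$$
Hence $\beta b^M=\beta^{M+1}(\log\beta)^M\ge G^{M+1}H^M=N$, and $(k+1)c_k\ge b^M/(2N)\ge1/(2\beta)$. Altogether, $\Gamma\le4M\beta\le16M^2\max\{G,H\}$. ∎

### A.4 The fine-grid limit

We use two classical results.

- **Ramsey's theorem.** For given $r$, $q$ and number of colors, every coloring of the $r$-subsets of a large enough finite set is constant on the $r$-subsets of some $q$-element set.
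- **Hausdorff's moment theorem.** If $\mu_0=1$ and $\sum_{i=0}^k(-1)^i\binom ki\mu_{r+i}\ge0$ for all $r,k\ge0$, then $\mu_r=\int\theta^r\,d\pi$ for a probability measure $\pi$ on $[0,1]$.

**Proof of Theorem 3.** Given statement 2, draw $\theta$ from $\pi$ and run the geometric graph. The value $\theta=0$ needs no states, so the memory is at most $M$, and (2) gives the profile for every $N$. For unrestricted $\pi$ and a given $N$, Carathéodory's theorem replaces $\pi$ by a finitely supported measure with the same $N$ integrals.

Now assume statement 1, at first with unrestricted memory. For $F\subseteq[N]$, let $P(F)$ be the probability that every label in $F$ occurs in $Z$. Given $q$, round these probabilities down to multiples of $1/q$, and apply Ramsey's theorem successively for $r=1,\dots,q$. Taking $N$ large enough, we obtain a $q$-element set $T_q$ on which, for each $r\le q$, the values $P(F)$ with $|F|=r$ differ by at most $1/q$. Along a diagonal subsequence in $q$, they converge for each $r$ to a limit $\mu_r$. Put $\mu_0=1$.

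By inclusion–exclusion, the probability that $r$ specified labels of $T_q$ occur in $Z$ and $k$ specified others do not converges to $\sum_i(-1)^i\binom ki\mu_{r+i}$. These sums are therefore nonnegative, and Hausdorff's theorem supplies $\pi$. Let $B$ consist of the first $k$ elements of $T_q$, and let $j$ be the next one. By (1) and (4),
$$a_k\le\lim\mathbb P(Z\text{ has label }j\text{ and none in }B)=\int\theta(1-\theta)^k\,d\pi(\theta).$$

Suppose finally that the memory is $M$. Add unreachable states so that each positive label has exactly $M$ states. Let $\mathbf u_i$ be the row vector $(u_v)_{h(v)=i}$. For $i<j$, let $U_{ij}$ be the matrix $(\mathbb P_v(y\in Z))_{h(v)=i,\,h(y)=j}$. The Markov property gives
$$P(\{i_1<\dots<i_r\})=\mathbf u_{i_1}U_{i_1i_2}\cdots U_{i_{r-1}i_r}\mathbf 1 .$$
Include the rounded entries of $\mathbf u_i$ and $U_{ij}$ in the colors of singletons and pairs. The number of colors is still independent of $N$. Along a further subsequence, these vectors and matrices converge uniformly on $T_q$ to some $\mathbf u$ and $U$. Hence $\mu_r=\mathbf uU^{r-1}\mathbf 1$ for $r\ge1$.

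Let $\chi$ be the characteristic polynomial of $U$. By the Cayley–Hamilton theorem,
$$\int\theta\,\chi(\theta)^2\,d\pi(\theta)=\mathbf u\,\chi(U)^2\,\mathbf 1=0 .$$
On $(0,1]$, the measure $\pi$ is thus supported on the at most $M$ roots of $\chi$. ∎

**Proof of Corollary 1.** The maximum of $\theta(1-\theta)^k$ is $k^k/(k+1)^{k+1}$, with $0^0=1$. The geometric graph with $\theta=1/(k+1)$ attains it. Theorem 3, applied to a sequence with one nonzero term, shows that no larger value is attainable for infinitely many $N$.

For nonincreasing $(a_k)$ with sum at most $1$, put mass $(K+1)(a_K-a_{K+1})$ at $\theta=1/(K+1)$ for each $K\ge0$. These masses sum to $\sum_k a_k$; put the remaining mass at $0$. For $k\le K$, this value of $\theta$ satisfies $\theta(1-\theta)^k\ge1/(e(K+1))$. The mixture is therefore at least $a_k/e$, and Theorem 3 applies. Finally, the sequence $a_0=\dots=a_k=1/(k+1)$, followed by zeros, forces a loss of $(1+1/k)^k$, which tends to $e$. ∎

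### A.5 Calibration sample sizes

**Proof of Proposition 4.** Put $\gamma=\delta c_k$ and let $j$ be a $k$-target. By Hoeffding's inequality, $\widehat R_j\le\alpha-\epsilon+\sqrt{\log2/(2n)}$ with probability at least $1/2$. If $n>\epsilon^{-2}\log(2/\gamma)$, then
$$\epsilon\sqrt{2n}>\sqrt{\log2}+\sqrt{\log(1/\gamma)},$$
so $p_j<\gamma$ on this event. All but at most $k$ predecessors have $p_i\le p_j$, and Definition 1 shows that $j$ is certified.

For the lower bound, let $(j,B)$ attain the minimum in (1). Set $L_i=1$ for $i\in B$ and for $i>j$. Let all other losses equal one Bernoulli$(\alpha-\epsilon)$ variable. The loss is nondecreasing outside $B$, and $j$ is a $k$-target. Certifying it requires $p_j\le\gamma$, so this event must have probability at least $1/2$.

Under Bernoulli$(\alpha)$ losses the same event has probability at most $\gamma$, by validity and continuity in the mean. Bounding the Kullback–Leibler divergence by the chi-squared divergence and applying data processing, we get
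$$\frac{n\epsilon^2}{\alpha(1-\alpha)}\ge n\,\mathrm{KL}\big(\mathrm{Ber}(\alpha-\epsilon)\,\|\,\mathrm{Ber}(\alpha)\big)\ge\frac12\log\frac1\gamma-\log2=\frac12\log\frac1{4\gamma}.$$
The same instance shows that $n_k=\infty$ when $c_k=0$. ∎

**Proof of Corollary 2.** By Proposition 4, $n_0\le C/\epsilon^2$ implies
$$c_0\ge c:=\frac1{4\delta}\exp\left\{-\frac{2C}{\alpha(1-\alpha)}\right\}.$$
For $k=\lceil4H_N/c\rceil$, Theorem 1 gives $c_k\le4/N$, and Proposition 4 gives the stated lower bound. The weights $1/((r+1)(r+2))$ sum to $1$. By Propositions 1 and 4, the counting procedure has
$$n_r\le1+\epsilon^{-2}\log\frac{2(r+1)(r+2)}{\delta}$$
for every $r$. Taking $r=0$ and $r=k$ completes the proof. ∎
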